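# A Short Proof of the Projection Interpretation and the Convergence of Generalized Iterative Scaling

Claude

*Autonomous unpublished manuscript*

On a finite set, with a positive starting distribution and consistent linear constraints in normal form, generalized iterative scaling amounts to alternating *I*-projections and converges to the *I*-projection on the constraint set. Both parts of this theorem of Csiszár are derived from three applications of one elementary lemma.

*AMS subject classifications.* 62B10, 65K10.

*Key words and phrases.* Generalized iterative scaling, *I*-projection, Pythagorean identity, maximum entropy, maximum likelihood.

**1. Introduction.** Let $Q$ be a strictly positive probability distribution (PD) on a finite set $\mathscr X$, and let

$$\mathscr L=\Big\{P:\ \sum_x P(x)f_i(x)=a_i,\ i=1,\dots,k\Big\}\tag{1}$$

be a nonempty linear family of PD's. Maximum entropy modelling and the fitting of log-linear models both call for the *I*-projection of $Q$ on $\mathscr L$, the member of $\mathscr L$ with the smallest value of

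$$I(P\|Q)=\sum_x P(x)\log\frac{P(x)}{Q(x)}.\tag{2}$$

Darroch and Ratcliff [6] computed it by a multiplicative recursion, generalized iterative scaling, and proved convergence when $\mathscr L$ contains a strictly positive PD. Csiszár [4] showed that each step is a pair of *I*-projections on a larger space. He deduced convergence for every nonempty $\mathscr L$ from his theorem on cyclic projections ([3], Theorem 3.2); the same route is taken in [9]. Direct convergence proofs are also known, notably Byrne's ([1]; cf. [2], Section 10) and a compact one given by Holmes ([7], Section 3.2) for a variant with a longer step.

This note proves Csiszár's theorem in full, using only the arithmetic–geometric mean inequality and the Bolzano–Weierstrass theorem. A single test recognizes all three projections involved: the two half steps and the limit. Applied to the half steps, it supplies the estimates needed for convergence. Applied to a cluster point, it gives existence, uniqueness and convergence at once. The ingredients are classical, and the contribution is a proof with fewer steps rather than a new method. Section 3 gives the credits and lists the steps removed.

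**2. The result.** As in [4] and [6], the constraints are taken in the normal form

$$f_i(x)\ge 0,\qquad \sum_{i=1}^k f_i(x)=1\qquad(x\in\mathscr X).\tag{3}$$

Any linear family can be so written: shift the functions to make them nonnegative, divide them by a large constant, and adjoin the function $1-\sum_i f_i$, adjusting the $a_i$ accordingly. Then $a=(a_1,\dots,a_k)$ is a PD on $\mathscr Y=\{1,\dots,k\}$.

Write $|u|$ for the sum of the values of a nonnegative function $u$. For $R\ge0$ on $\mathscr X$, put

$$\tilde R(x,i)=R(x)f_i(x),\qquad (AR)_i=\sum_x R(x)f_i(x).$$

The marginals of $\tilde R$ are $R$ and $AR$, so $|AR|=|R|$. Let $\tilde{\mathscr L}_1$ consist of the PD's on $\mathscr X\times\mathscr Y$ with $\mathscr Y$-marginal $a$. Let $\tilde{\mathscr L}_2$ consist of all $\tilde P$ with $P$ a PD on $\mathscr X$.

Generalized iterative scaling is the recursion

$$R_0=Q,\qquad R_{n+1}(x)=R_n(x)\prod_{i=1}^k r_{n,i}^{\,f_i(x)},\qquad r_{n,i}=\frac{a_i}{(AR_n)_i},\tag{4}$$

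where $r_{n,i}=0$ if $a_i=0$, and $0^0=1$ throughout. Set

$$P_n=R_n/|R_n|,\qquad W_{2n}=\tilde P_n,\qquad W_{2n+1}(x,i)=R_n(x)f_i(x)\,r_{n,i}.\tag{5}$$

**Theorem** (Csiszár [4]). *Let $\mathscr X$ be finite, $Q$ strictly positive and $\mathscr L$ nonempty, and assume (3). Then (4) and (5) are well defined, and the following hold.*

(a) *Starting from $W_0=\tilde Q$, each $W_{2n+1}$ is the unique I-projection of $W_{2n}$ on $\tilde{\mathscr L}_1$, and each $W_{2n+2}$ is the unique I-projection of $W_{2n+1}$ on $\tilde{\mathscr L}_2$.*

(b) *$Q$ has a unique I-projection $P^*$ on $\mathscr L$, and both $R_n$ and $P_n$ converge to $P^*$.*

(c) *$W_n$ converges to $\tilde P^*$, the unique I-projection of $\tilde Q$ on $\tilde{\mathscr L}_1\cap\tilde{\mathscr L}_2$.*

Some $a_i$ may vanish, and $\mathscr L$ need not contain a strictly positive PD. To cover these cases with no extra work, we use the monomials

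$$u^p=\prod_s u(s)^{p(s)},$$

where $p$ is a PD and $u\ge0$ is a function on the same finite set. They are multiplicative and continuous in $u$, zeros included, and $I(p\|q)=\log(p^p/q^p)$. Gibbs' inequality reads

$$q^p\le p^p\quad\text{if } q\ge0,\ |q|\le1,\qquad\text{with equality only for } q=p.\tag{6}$$

Indeed, the arithmetic–geometric mean inequality for the ratios $q(s)/p(s)$, with weights $p(s)>0$, gives $q^p/p^p\le|q|\le1$, and equality forces every ratio to be 1.

**Lemma.** *Let $\mathscr C$ be any set of PD's on a finite set, let $q$ be a PD, and let $t\in\mathscr C$. Suppose that, for some constant $0<\lambda<\infty$,*

$$t^p=\lambda\,q^p\qquad\text{for all }p\in\mathscr C.\tag{7}$$

*Then $\lambda\ge1$, $t$ is the unique I-projection of $q$ on $\mathscr C$, and*

$$I(p\|q)=I(p\|t)+I(t\|q)\qquad(p\in\mathscr C).\tag{8}$$

*Proof.* By (7), $I(p\|q)=I(p\|t)+\log\lambda$, where both sides may be $+\infty$. Taking $p=t$ gives $\log\lambda=I(t\|q)$. By (6), this is nonnegative, and $I(p\|t)>0$ for $p\ne t$. ∎

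*Proof of the theorem.* Whenever $r_n$ is defined, (4) gives

$$R_{n+1}^{P}=R_n^{P}\,r_n^{AP}\qquad\text{for every PD }P\text{ on }\mathscr X.\tag{9}$$

For $P\in\mathscr L$ the last factor is $r_n^a$, which does not depend on $P$. By induction, therefore,

$$R_n^P=\lambda_nQ^P\quad(P\in\mathscr L),\qquad\text{where }\lambda_0=1,\quad\lambda_{n+1}=\lambda_n r_n^a>0.\tag{10}$$

The induction never meets a division by zero. If (10) holds for $n$, then $R_n$ is positive on the support of any $P\in\mathscr L$, so $|R_n|>0$ and $(AR_n)_i>0$ whenever $a_i>0$. Thus $r_n$ is defined, $r_n^a>0$, and $r_{n,i}(AR_n)_i=a_i$ for all $i$.

The last equation says that $W_{2n+1}\in\tilde{\mathscr L}_1$, and clearly $W_{2n+2}\in\tilde{\mathscr L}_2$. Since $W_{2n+1}(x,i)=|R_n|\,r_{n,i}\,W_{2n}(x,i)$, we have

$$W_{2n+1}^{W}=|R_n|\,r_n^a\cdot W_{2n}^{W}\qquad(W\in\tilde{\mathscr L}_1).\tag{11}$$

Next, any $W=\tilde P\in\tilde{\mathscr L}_2$ has marginals $P$ and $AP$. Regarding $f_i(x)$ as a function $f$ on $\mathscr X\times\mathscr Y$ and using (9), we get

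$$W_{2n+1}^{W}=f^{W}R_n^{P}\,r_n^{AP}=f^{W}R_{n+1}^{P}=|R_{n+1}|\cdot W_{2n+2}^{W}\qquad(W\in\tilde{\mathscr L}_2).\tag{12}$$

Both (11) and (12) have the form (7), so the lemma proves (a). It also shows that $|R_n|\,r_n^a\ge1$ and $1/|R_{n+1}|\ge1$. As $|R_0|=1$, it follows that $|R_n|\le1$ and $r_n^a\ge1$ for every $n$.

Hence $\lambda_n$ is nondecreasing. By (10) it is at most $1/Q^P$ for any $P\in\mathscr L$, so it has a limit $\lambda\in[1,\infty)$. Consequently

$$(AR_n)^a=a^a/r_n^a=a^a\,\lambda_n/\lambda_{n+1}\to a^a.$$

Let $R$ be any cluster point of the bounded sequence $R_n$. By continuity, $|AR|=|R|\le1$ and

$$(AR)^a=a^a,\qquad R^P=\lambda Q^P\quad(P\in\mathscr L).\tag{13}$$

By (6), the first equation gives $AR=a$, so $|R|=1$ and $R\in\mathscr L$. By the lemma, the second then makes $R$ the unique *I*-projection $P^*$ of $Q$ on $\mathscr L$. There is thus only one cluster point, and $R_n\to P^*$. Then $|R_n|\to1$ and $P_n\to P^*$, which proves (b).

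Finally, (b) gives $W_{2n}\to\tilde P^*$ and $\tilde R_n\to\tilde P^*$, while

$$\sum_{x,i}\big|W_{2n+1}(x,i)-\tilde R_n(x,i)\big|=\sum_i\big|a_i-(AR_n)_i\big|\to0.$$

The map $P\mapsto\tilde P$ is a bijection of $\mathscr L$ onto $\tilde{\mathscr L}_1\cap\tilde{\mathscr L}_2$ with $I(\tilde P\|\tilde Q)=I(P\|Q)$. This proves (c). ∎

**3. Discussion.** Under the hypotheses of the theorem, the statistical consequences drawn in [4] also follow directly. Let

$$\mathscr E=\Big\{Q':\ Q'(x)=c\,Q(x)\exp\sum_i\theta_if_i(x),\ \ \theta\in\mathbb R^k\Big\},\tag{14}$$

where $c$ normalizes $Q'$. For $Q'\in\mathscr E$, the ratio $(Q')^P/Q^P$ is constant on $\mathscr L$. By (13) and the lemma, $P^*$ is therefore the *I*-projection of every $Q'\in\mathscr E$ on $\mathscr L$, and

$$I(P\|Q')=I(P\|P^*)+I(P^*\|Q')\qquad(P\in\mathscr L,\ Q'\in\mathscr E).\tag{15}$$

By (4), $R_n(x)=Q(x)\prod_i u_{n,i}^{f_i(x)}$ with $u_{n,i}=\prod_{m<n}r_{m,i}$. Replacing each $u_{n,i}$ by $u_{n,i}+\varepsilon$ and normalizing gives members of $\mathscr E$ that tend to $P_n$ as $\varepsilon\downarrow0$. So $P^*$ always lies in the closure of $\mathscr E$.

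It lies in $\mathscr E$ exactly when $\mathscr L$ contains a strictly positive PD. Necessity is clear. If such a PD exists, (10) and (13) make every $R_n$ and $P^*$ strictly positive. The functions $\log(R_n/Q)$ then lie in the linear span of the $f_i$, and so does their limit $\log(P^*/Q)$.

Now let $a=A\hat P$, where $\hat P$ is the empirical distribution of an i.i.d. sample. Maximizing the likelihood over $\mathscr E$ means minimizing $I(\hat P\|Q')$, or by (15), minimizing $I(P^*\|Q')$. The infimum of the latter is 0. Hence the maximum likelihood estimate is $P^*$ if $P^*\in\mathscr E$, and does not exist otherwise.

The proof in Section 2 owes the following to earlier work.

- The lemma is Kullback's sufficient condition for a minimum [8], in multiplicative form.
- The product space, the two families and the logarithmic forms of (11) and (12) come from [4].
- Relation (10) is the iterated form of the identity $I(P\|R_n)-I(P\|R_{n+1})=I(a\|AR_n)$ of [6].
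- Byrne identifies the limit by noting that this decrement does not depend on $P$ ([2], Section 10.6). Applying such an identity at every cluster point follows the treatment of cyclic projections in [5], Section 5.1.

Compared with [4], the cyclic projection theorem is no longer needed. Neither are the existence theorem and the Pythagorean theorem for general linear families on which it rests; for $\mathscr L$, both come out as conclusions. Compared with the direct argument as given in [7], four steps disappear.

1. The separate estimate of the normalizing constant is replaced by the assertion $\lambda\ge1$ of the lemma, which comes with the proof of (a).
2. The Pinsker-type bound of distance by divergence is replaced by the equality case of (6).
3. The second monotonicity argument, which passes from a subsequence to the whole sequence, is unnecessary because the lemma identifies every cluster point.
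4. The appeal to strict convexity for uniqueness is unnecessary for the same reason.

For (b) alone this saving is modest. The main gain is that the interpretation and the convergence share one short proof. The arguments in [1], [2] and [7] also cover inconsistent constraints, which are not considered here.

One detail concerning vanishing $a_i$ deserves mention. It is stated in [4] that $P_n(x)>0$ whenever $f_i(x)>0$ for some $i$ with $a_i>0$. This can fail: for $\mathscr X=\{1,2\}$, $f_1=(1,\tfrac12)$, $f_2=(0,\tfrac12)$ and $a=(1,0)$, the recursion gives $P_1(2)=0$. The theorem is unaffected, since positivity is needed only on the supports of members of $\mathscr L$, where (10) provides it.
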